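# Online Auctions for Device-to-Device Load Balancing: A Short Proof of a Corrected Competitive Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hajiesmaili, Deng, Chen, and Li proposed an online procurement auction for device-to-device load balancing and stated that its competitive ratio is $2\phi\eta/(\eta-1)$, where $\phi$ measures the spread of the bids and $\eta$ compares device quotas with bid sizes. We show that this statement is false as printed, and we give a short proof of a corrected statement with the same constant. Suppose that the auction meets every demand, and that in each slot the winners before the last offer no more than the demand in total. The original proof also relies on both properties. If $\phi$ refers to the submitted costs, the ratio is then at most $2\phi$. If $\phi$ refers to the scaled costs, the ratio is at most $2\phi\eta/(\eta-1)$, provided that no bid exceeds the demand of its slot or that the offline quotas are charged on offered amounts. Assuming only that every demand is met, we prove the ratio $(L+S)\phi$ for submitted costs, with $L$ users and $S$ adjacent base stations. The proofs consist of a comparison of unit costs and a telescoping sum, and they use no linear program.**

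***Index Terms*—Device-to-device load balancing, procurement auction, online algorithms, competitive analysis, minimum knapsack.**

## I. Introduction

In device-to-device load balancing (D2D-LB), a congested cell hands part of its traffic to nearby devices, which relay it to neighboring cells. Relaying drains batteries, so the provider must pay for it and must respect a long-term quota for each device. Hajiesmaili *et al.* [1] model the purchase as an online procurement auction. Their algorithm raises the costs of past winners and runs a greedy primal-dual routine in each slot. Their main result [1, Theorem 4] states the competitive ratio $\alpha\eta/(\eta-1)$, where $\alpha=2\phi$ is the single-slot ratio stated in [1, Theorem 2].

**Theoretical Challenges and Approaches.** We cannot prove this result as printed, because it is false. Two independent problems arise when a winning bid is used only in part.

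First, a user or a base station may run out of capacity and truncate a bid, whose cost is still charged in full. The proof in [1] assumes that the winners before the last offer less than the demand, which can then fail. We count the winners that must be set aside to restore such an inequality, and call this number the *excess*.

Second, the quota in [1] limits the traffic a device *carries*, whereas the analysis prices the traffic it *offers*. We treat both conventions and give conditions under which each yields the stated ratio.

Once these points are separated, the analysis is short. The parameter $\phi$ already compares every two bids, so a set of winners is cheap whenever it offers little more than the demand. The surcharges added by the online algorithm then cancel in a single sum.

**Summary of Contributions and Paper Organization.** Sec. II discusses earlier work, and Secs. III and IV state the model and the problem. Sec. V bounds the cost of one slot in terms of its excess. Sec. VI proves the online bounds for runs that meet every demand. For excess at most one, it recovers the constant of [1], with the additional conditions needed for scaled costs (Corollary 1). Sec. VII discusses the hypotheses, Sec. VIII gives the counterexamples, and Sec. IX concludes. All proofs are in the Appendix. We make no claim about truthfulness or payments.

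## II. Related Work

**Previous Research on the Auction.** The model, both algorithms, and the target ratio are due to [1]. We know of no other proof or correction of that result. Multiplicative price updates of this kind appear in the work of Buchbinder, Jain, and Naor [2]. Shi *et al.* [3] reduce a budget-coupled online auction to one-round problems, and Zhou, Li, and Wu [4] give a closely related online procurement design.

**Primal-Dual Analysis vs. Direct Comparison.** The proof in [1] builds on knapsack-cover inequalities [5] and the schema of Carnes and Shmoys [6]. Our single-slot argument instead sets the last item aside, a classical device for minimum knapsack; see Csirik *et al.* [7]. Our telescoping identity is the increment calculation of [1, Appendix K], summed over time. Charging an optimal schedule at the final prices is the usual weak-duality step, written out for the quotas alone. The simplification comes from showing that nothing else is needed (Table I).

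TABLE I. INGREDIENTS OF THE TWO ANALYSES

| Step | Analysis in [1] | This work |
|---|---|---|
| Formulation | Exponentially many covering inequalities | One covering inequality per slot |
| Single slot | Dual program, tightness invariant, dual fitting | Comparison with the least unit cost |
| Multiple slots | Second dual program, feasibility, increments | One telescoping sum |
| Greedy selection rule | Used | Not used |

## III. The D2D Load Balancing Auction Model

**Devices, users, and base stations.** There are $T$ slots, $L$ users, and $S$ adjacent base stations. Each device $u$ is attached to one base station and has a quota $C_u>0$. In slot $t$, the demand is $D^t>0$, user $l$ has traffic $M_l^t$, and base station $s$ has capacity $C_s^t$.

**Bids.** A bid $e=(u,l)$ in slot $t$ offers to relay an amount $a_e>0$ for user $l$ at cost $b_e>0$. We write $u(e)$ for its device and regard bids from different slots as distinct. As in [1, Appendix I], a device never offers more than its remaining quota.

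For a cost vector $c$ and a set $I$ of bids, let $c(I)=\sum_{e\in I}c_e$. The *spread* of positive costs $c$ on the bids of one slot is [1, Eq. (12)]

$$
\phi(c)=\max_{e,f}\ \max\left\{\frac{c_e}{c_f},\ \frac{c_e/a_e}{c_f/a_f}\right\}.
$$

The largest bid relative to its demand is $\sigma=\max_t\max_{e\text{ in slot }t}a_e/D^t$.

## IV. The D2D Load Balancing Auction Problem

A *schedule* chooses winners $J^t$ in each slot and traffic $0\le y_e\le a_e$ for each winner, subject to

$$
\sum_{e\in J^t}y_e\ge D^t\quad\text{for all }t, \tag{1}
$$

$$
\sum_t\ \sum_{e\in J^t:\,u(e)=u}y_e\le C_u\quad\text{for all }u. \tag{2}
$$

In addition, in slot $t$ each device wins at most once, the traffic of user $l$ is at most $M_l^t$, and the traffic through base station $s$ is at most $C_s^t$. The strengthened covering constraints of [1] admit exactly the same schedules.

Let $\mathsf{OPT}$ be the least social cost $\sum_t b(J^t)$ of a schedule. This is the benchmark of [1]. Let $\mathsf{OPT}_a\ge\mathsf{OPT}$ be the least cost when (2) is imposed with $a_e$ in place of $y_e$, that is, when quotas are charged on offered amounts. It is infinite if no such schedule exists. The *single-slot problem* consists of one slot without constraint (2).

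## V. Approximation Analysis for the Single-Slot Problem

We drop the index $t$ in this section.

### A. The Algorithm

The *effective amount* of a bid is the minimum of four quantities: its offered amount, the residual demand, its user's residual traffic, and its base station's residual capacity.

> **Algorithm 1** [1]. While demand remains, consider the bids with positive effective amount from devices not yet selected. If there are none, stop. Otherwise, select one minimizing working cost divided by effective amount, and assign it its effective amount as traffic.

The working costs equal the input costs in the first iteration and are adjusted afterwards [1, Algorithm 1, Line 8]. None of our results, including the counterexamples, depends on that adjustment.

### B. Approximation Ratio Analysis

**Definition 1.** *The excess of a set of bids is the least number of bids whose deletion leaves a total offered amount of at most $D$.*

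**Lemma 1.** *The winners of Algorithm 1 have excess at most $L+S-1$. If $M_l\ge D$ and $C_s\ge D$ for all $l$ and $s$, their excess is at most $1$.*

**Theorem 1.** *Let $c$ be any positive cost vector, let $I$ be a set of bids with excess at most $k$, and let $(J,y)$ satisfy $0\le y_e\le a_e$ and $\sum_{e\in J}y_e\ge D$. Then*

$$
c(I)\le (1+k)\,\phi(c)\,c(J), \tag{3}
$$

$$
c(I)\le (1+k\sigma)\,\phi(c)\sum_{e\in J}\frac{c_e}{a_e}\,y_e. \tag{4}
$$

For $k=1$, inequality (3) is the factor $2\phi$ of [1, Theorem 2].

## VI. The Online Algorithm Analysis

> **Algorithm 2** [1]. Fix $\alpha>0$ and $\eta>1$, and set all prices $\kappa_u^0=0$. In slot $t$, run Algorithm 1 with the scaled costs $c_e=b_e+a_e\kappa_{u(e)}^{t-1}$, and call its winners $I^t$. For each $e\in I^t$, with $u=u(e)$, set
> $$\kappa_u^t=\kappa_u^{t-1}\left(1+\frac{a_e}{\alpha C_u}\right)+\frac{b_e}{\alpha\eta C_u}. \tag{5}$$
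> All other prices stay unchanged.

In [1], $\alpha=2\phi$ and $\eta=\max_e C_{u(e)}/a_e$. Our analysis allows any $\eta>1$.

Write $\mathsf{ALG}=\sum_t b(I^t)$. A run is *complete* if it meets every demand. Its output is then a schedule: offers respect the remaining quotas, and Algorithm 1 enforces the other constraints. The *excess of a run* is the largest excess of any $I^t$.

The formula for $\phi$ in [1] uses scaled costs, while the accompanying text speaks of submitted bids. We cover both readings. Let $\phi_b$ and $\phi_c$ be the largest spread, over all slots, of the submitted and the scaled costs, respectively.

**Theorem 2.** *Consider a complete run of Algorithm 2 with excess at most $k$.*

*(a) For any $\alpha$ and $\eta$, we have $\mathsf{ALG}\le(1+k)\,\phi_b\,\mathsf{OPT}$.*

*(b) If $\alpha\ge(1+k\sigma)\phi_c$, then $\mathsf{ALG}\le\frac{\alpha\eta}{\eta-1}\,\mathsf{OPT}$.*

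*(c) If every call to Algorithm 1 is $\alpha$-approximate for its single-slot problem, then $\mathsf{ALG}\le\frac{\alpha\eta}{\eta-1}\,\mathsf{OPT}_a$. This condition holds whenever $\alpha\ge(1+k)\phi_c$.*

Taking $k=1$ gives the corrected form of [1, Theorem 4].

**Corollary 1.** *A complete run with excess at most $1$ and $\alpha=2\phi$ has ratio at most $2\phi\eta/(\eta-1)$ in each of the following cases:*

1. *$\phi\ge\phi_b$, against $\mathsf{OPT}$. Here the ratio is even at most $2\phi$.*
2. *$\phi\ge\phi_c$ and no bid exceeds the demand of its slot, against $\mathsf{OPT}$.*
3. *$\phi\ge\phi_c$, against $\mathsf{OPT}_a$.*

Taking $k=L+S-1$, as Lemma 1 permits, removes the hypothesis on the excess.

**Corollary 2.** *Every complete run satisfies $\mathsf{ALG}\le(L+S)\,\phi_b\,\mathsf{OPT}$.*

## VII. Discussion

### A. Relation to the Original Proof

Each hypothesis in case 3 of Corollary 1 is used in [1]:

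- Appendix D of [1] sets aside the runs that leave demand unmet.
- Appendix G asserts, after Eq. (17), that the winners before the last offer less than $D$ in total. This implies excess at most $1$.
- Appendix J charges $a_e\kappa_u^T$ for each bid, which prices the quota constraint of $\mathsf{OPT}_a$.

Case 3 therefore gives the stated ratio in the setting that the original argument addresses. Cases 1 and 2 give it against the benchmark $\mathsf{OPT}$ itself.

### B. Conditions on the Input

Suppose that in every slot $M_l^t,C_s^t\ge D^t$ for all $l$ and $s$, and that the smallest offers of the bidding devices sum to at least $D^t$. Then the excess is at most $1$ by Lemma 1. The run is also complete, since stopping short would mean that every bidding device had been selected and used in full.

The condition $\sigma\le1$ in case 2 holds in the experiments of [1], where bids are at most 150 Mb and demands are $2.5\pm0.5$ Gb.

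## VIII. Counterexamples

### A. The Effect of Truncated Bids

**Purpose.** We show that the excess cannot be ignored.

**Proposition 1.** *For every $n\ge1$ and $0<\varepsilon<1/2$, there is a one-slot instance with $L+S=n+3$, $\sigma=1$, $\eta=2$, and $\phi_b=\phi_c=1/(1-2\varepsilon)$ on which the run is complete, has excess $n$, and satisfies*

$$
\mathsf{ALG}=n+1-2\varepsilon,\qquad \mathsf{OPT}=\mathsf{OPT}_a=1.
$$

**Observations.** For $\varepsilon=1/4$ and $n=8$, Theorems 2 and 4 of [1] promise ratios $4$ and $8$, whereas the ratio is $8.5$. Both theorems thus fail under either reading of $\phi$. Letting $\varepsilon\to0$ shows that the coefficient $1+k$ in Theorem 2(a) is optimal for every $k\ge1$. It also shows that $L+S$ in Corollary 2 cannot be replaced by anything below $L+S-2$ on these instances.

### B. The Effect of Oversized Bids

**Purpose.** We show that, for scaled costs, a small excess is not enough.

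**Proposition 2.** *For every $n\ge1$, there is an instance with $L=S=1$, $\eta=2$, and $\alpha=2\phi_c=4$ on which the run is complete, has excess $1$, solves every single-slot problem optimally, and satisfies $\mathsf{ALG}\ge\frac{n+16}{17}\,\mathsf{OPT}$.*

**Observations.** The ratio exceeds the promised value $8$ once $n>120$. Hence the size condition in case 2 of Corollary 1 cannot be dropped, and $\mathsf{OPT}_a$ cannot be replaced by $\mathsf{OPT}$ in Theorem 2(c).

### C. The Difficulty of Meeting the Demand

**Purpose.** We show that completeness has to be assumed.

**Proposition 3.** *Deciding whether a schedule exists is NP-hard, even with one slot, two users, and $\phi_b=1$.*

**Observations.** Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm meets the demand on every feasible instance. In particular, no polynomial-time change to the greedy rule can then restore the unrestricted statement.

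## IX. Conclusions

The competitive ratio stated in [1] fails in general. On runs that meet every demand and have excess at most one, it holds in the three cases of Corollary 1, and its proof needs only a unit-cost comparison and a telescoping sum. For arbitrary complete runs, the same comparison gives the ratio $(L+S)\phi_b$, whose linear growth cannot be avoided for this algorithm.

## Appendix

### A. Proof of Lemma 1

*Proof.* The assigned traffic never exceeds $D$. Hence the excess is at most the number of *truncated* winners, those with $y_e<a_e$.

A truncated winner other than the last does not exhaust the demand, so it exhausts its user or its base station. An exhausted user or base station receives no further winner. Each is therefore exhausted at most once, and those of the last winner are not exhausted earlier. This allows at most $(L-1)+(S-1)+1$ truncated winners.

If all $M_l,C_s\ge D$, no residual capacity is ever smaller than the residual demand. Only the last winner can then be truncated. □

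### B. Proof of Theorem 1

*Proof.* Let $\phi=\phi(c)$, and let $r=\min_e c_e/a_e$ over the bids of the slot. Since $y$ covers the demand,

$$
rD\le\sum_{e\in J}\frac{c_e}{a_e}\,y_e\le c(J). \tag{6}
$$

Every bid satisfies $c_e\le\phi r a_e$. Delete at most $k$ bids from $I$ so that the rest offer at most $D$. The rest then cost at most $\phi rD$.

Each deleted bid costs at most $\phi\,c(J)$, because $J$ is nonempty and any two costs are within a factor $\phi$. With (6), this gives (3). Each deleted bid also costs at most $\phi r\sigma D$. With (6), this gives (4). □

### C. Proof of Theorem 2

*Proof.* For (a), apply (3) with the costs $b$ to $I^t$ and slot $t$ of an optimal schedule, and sum over $t$. The last sentence of (c) is (3) with the scaled costs.

For (b) and (c), let $(J^t,y)$ be an optimal schedule for the relevant benchmark, and let $V$ be its cost. If there is none, the bound is trivial. Put $z_e=y_e$ in (b) and $z_e=a_e$ in (c). In both cases $z_e\le a_e$, and the $z_e$ of device $u$ sum to at most $C_u$ over all slots. By (4) in case (b), and by hypothesis in case (c),

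$$
c(I^t)\le\alpha\sum_{e\in J^t}\frac{c_e}{a_e}\,z_e\le\alpha\sum_{e\in J^t}\left(b_e+z_e\,\kappa_{u(e)}^{t-1}\right).
$$

Prices never decrease, so summing over $t$ gives

$$
\sum_t c(I^t)\le\alpha V+\alpha\sum_u C_u\kappa_u^T. \tag{7}
$$

For a winner $e$ of device $u$ in slot $t$, rule (5) reads

$$
\alpha C_u\left(\kappa_u^t-\kappa_u^{t-1}\right)=a_e\kappa_u^{t-1}+\frac{b_e}{\eta}=c_e-\left(1-\frac1\eta\right)b_e.
$$

Prices start at zero and change only at wins. Summing over all winners therefore gives

$$
\alpha\sum_u C_u\kappa_u^T=\sum_t c(I^t)-\left(1-\frac1\eta\right)\mathsf{ALG}. \tag{8}
$$

Substituting (8) into (7) leaves $(1-1/\eta)\,\mathsf{ALG}\le\alpha V$. □

### D. Proof of Proposition 1

*Proof.* Take $D=1$ and two users with $M_1=1-\varepsilon$ and $M_2=1$. Devices $0,\dots,n$ each have quota $2$ and their own base station. The base station of device $0$ has capacity $1$, and the others have capacity $\varepsilon/n$. Every device offers amount $1$ to each user at cost $1$, except that bid $(0,1)$ costs $1-2\varepsilon$. All prices are zero in the only slot, so the parameters are as stated.

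In the first iteration, cost divided by effective amount is $(1-2\varepsilon)/(1-\varepsilon)<1$ for bid $(0,1)$. It is $1$ for bid $(0,2)$ and $n/\varepsilon$ for every other bid. Thus $(0,1)$ wins, carries $1-\varepsilon$, and exhausts user $1$.

In whatever order they are selected, the other $n$ devices each carry $\varepsilon/n$ for user $2$, and all are needed. The run is complete and costs $n+1-2\varepsilon$. Its $n+1$ winners each offer exactly $D$, so its excess is $n$.

Bid $(0,2)$ alone is a schedule of cost $1$ under either quota convention. The only cheaper nonempty set of bids is $\{(0,1)\}$, which cannot meet the demand. □

### E. Proof of Proposition 2

*Proof.* Take devices $0,\dots,n$ with quota $2$, and $n+1$ slots with demand $1/(n+1)$ each. The single user and the single base station have capacity $1$ in every slot. Every device offers amount $1$ in every slot, so $\eta=2$. Total traffic is $1$, so no offer ever exceeds a remaining quota.

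In each slot all effective amounts equal the demand. Hence the bid of least scaled cost wins alone, which is optimal for the slot and has excess $1$. With $\alpha=4$, a first win at submitted cost $b$ sets the winner's price to $b/16$.

In slot $1$, device $0$ asks $16$ and the others ask $32$. Device $0$ wins, and its price becomes $1$.

In slot $j+1$, for $j=1,\dots,n$, device $0$ asks $1/n$, device $j$ asks $1$, and the others ask $3/2$. By induction on $j$, the scaled costs are $1+1/n$ for device $0$, exactly $1$ for device $j$, and $3/2$ or $3/2+1/16$ for the others. So device $j$ wins, and its price becomes $1/16$.

The scaled spread is $2$ in slot $1$ and at most $2$ afterwards. Thus $\phi_c=2$, and $\mathsf{ALG}=16+n$. Using device $0$ in every slot carries total traffic $1\le C_0$ and costs $17$, so $\mathsf{OPT}\le17$. □

### F. Proof of Proposition 3

*Proof.* We reduce from the NP-complete problem Partition [8]: given positive integers $w_1,\dots,w_m$ with sum $2W$, decide whether some of them sum to $W$.

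Take $D=2W$ and $M_1=M_2=W$. Device $i$ has quota $4W$ and its own base station of capacity $w_i$. It offers amount $2W$ to each user at cost $1$, so $\phi_b=1$.

The demand is met exactly when every device $i$ carries $w_i$ for a single user and each user has total traffic $W$. This is possible if and only if the required partition exists. □
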